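\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bias}{\operatorname{bias}}

\begin{document}
\title{Optimal Client Selection and Clipping in Differentially Private Federated Learning with Unknown Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the clients of a differentially private federated learning system have unequal privacy budgets, the server must weigh the noise of strict clients against the bias caused by down-weighting and clipping them. Xu, Zhang and Huang bound this trade-off for a selection vector and a clipping threshold fixed before training. The right choice depends on how the private datasets differ, which the server does not know. We give a protocol that competes, on every dataset, with the best selection vector and the best client-specific thresholds. For strongly convex objectives with $N$ clients in dimension $D$, its training error is within a factor $\tilde O(1+\sqrt{N/D})$ of this benchmark, and within a universal constant once $D$ exceeds $N$ by a logarithmic margin. Two lower bounds, valid for all interactive protocols, show that the benchmark cannot be beaten even when the heterogeneity is known, and that the factor $\sqrt{N/D}$ cannot be avoided when it is unknown. The guarantee requires no smoothness and contains no condition number. We also give a counterpart for non-convex objectives.
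\end{abstract}

\section{Introduction}
In differentially private federated learning (DP-FL), each client perturbs its messages according to its own privacy budget. A hospital with a strict policy may send gradients that are mostly noise. The server can give that hospital less weight, but the trained model then fits the wrong objective. Clipping poses a similar choice between noise and bias.

Xu, Zhang and Huang \cite{xzh} quantify both effects. Their main theorem bounds the error of DP-FedAvg by a selection gap, a clipping gap and a privacy term, and they select clients by minimizing such a bound with a tuned hyperparameter. Their selection gap charges every down-weighted client as if its data were as unusual as possible. In fact, a strict client that resembles the others can be dropped almost for free, whereas an unusual one may be worth its noise. Which case applies depends on the private data. This raises two questions:
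\begin{itemize}
\item \textbf{What is the smallest training error for given budgets, client dissimilarities and gradient tails?}
\item \textbf{Can the server reach it without knowing the dissimilarities or the tails?}
\end{itemize}
We answer both for strongly convex objectives.
\begin{itemize}
\item \textbf{Adaptive convergence guarantee.} A single training run competes with all selection vectors and all client-specific thresholds, and charges each client only for its actual dissimilarity (Theorem~\ref{thm:main}). The privacy budget is not divided among the candidates.
\item \textbf{Optimality of the benchmark.} For every admissible heterogeneity profile, no interactive protocol improves on our benchmark by more than a constant (Theorem~\ref{thm:lower}).
\item \textbf{The price of adaptation.} In the worst case, not knowing the profile costs a factor $\tilde\Theta(1+\sqrt{N/D})$ (Theorem~\ref{thm:price} and Corollary~\ref{cor:opt}).
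\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:conv} states the results, Section~\ref{sec:strategy} specifies the server's strategy, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}
Table~\ref{tab} lists the closest results.
\begin{table}[h]
\centering
\caption{Closest earlier results.}\label{tab}
\begin{tabular}{lllll}
\hline
Ref. & Task & Budgets & Data heterogeneity & Lower bound\\
\hline
\cite{lr,gao} & convex learning & equal & worst case & yes\\
\cite{app} & M-estimation & equal & none & yes\\
\cite{cc} & means, trusted server & unequal & worst case or permuted & yes\\
\cite{ltfy} & transfer to one site & equal & unknown, with separation & yes\\
\cite{xzh} & federated training & unequal & worst case & no\\
This paper & federated training & unequal & unknown, per client & yes\\
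\hline
\end{tabular}
\end{table}

\subsection{Differentially Private Federated Learning}
Optimal worst-case rates without a trusted server are known for equal budgets and a known Lipschitz constant \cite{lr,gao}. Auddy, Peng and Paul \cite{app} obtain nearly optimal weights for identically distributed clients. Chaudhuri and Courtade \cite{cc} balance an $\ell_1$ reweighting bias against privacy noise in mean and frequency estimation. Our lower bounds use the score attack \cite{score} and the federated van Trees argument \cite{ccv}. The hard instance is chosen in the spirit of Donoho's modulus of continuity \cite{don}.

\subsection{Adaptive Selection and Clipping}
Li, Tian, Feng and Yu \cite{ltfy} privately detect the sources that resemble a target site, under a separation condition. Adaptation in private federated nonparametric problems is studied in \cite{acc,ccv2}. These works do not treat the global training objective with arbitrary per-client dissimilarities.

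We borrow several algorithmic ideas. Splitting records by magnitude, so that one release serves all thresholds, is due to Dong \emph{et al.} \cite{dong}. Our test is modeled on the Goldenshluger--Lepski method \cite{gl}. Running many learners on one gradient query follows MetaGrad \cite{meta}, antisymmetric comparisons are familiar from dueling bandits \cite{duel}, and the averaging weights come from \cite{lsb}. The difficulty here is that no accurate reference gradient is available to judge the learners. We judge each pair of candidates using only the clients that one of the two already trusts.

\section{System Model}\label{sec:model}
\subsection{Threat Model}
A protocol has finitely many steps, and the transcript so far determines who speaks next. A client's message depends on its dataset, its private coins and the transcript. The server is honest but curious and sees the whole transcript, which includes its own coins and its output $\hat w$. The privacy requirement of client $k$ concerns the law of this transcript when one record of client $k$ is replaced.

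\subsection{Preliminaries}
\subsubsection{Federated learning}
Client $k\in\{1,\dots,N\}$ holds a dataset $\mathcal M_k$ of $n_k$ records. Let $n=\sum_kn_k$, and let $u_k=n_k/n$ be the unbiased weights. For a differentiable loss $\mathcal L$, the objective on $\W\subseteq\mathbb R^D$ is $F(w)=\frac1n\sum_k\sum_{d\in\mathcal M_k}\mathcal L(w,d)$, with infimum $F^*$. Norms are Euclidean unless marked, and $\lesssim$ and $O(\cdot)$ hide universal constants.

\subsubsection{Differential privacy}
A mechanism is $\rho$-zCDP if, on neighboring inputs, the R\'enyi divergence of every order $\alpha>1$ is at most $\alpha\rho$. We use three facts from \cite{bs}. Adding $\mathcal N(0,s^2I)$ to a query of sensitivity $S$ is $S^2/(2s^2)$-zCDP. The parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. Thus a budget $(\epsilon_k,\delta_k)$ with $\epsilon_k\le\log(1/\delta_k)$ is met by $\rho_k=\epsilon_k^2/(8\log(1/\delta_k))$. Put
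\[
V_k=\frac{2}{n_k^2\rho_k},\qquad V_0=\Big(\sum_{k}V_k^{-1}\Big)^{-1},\qquad \nu_k=\frac{V_0}{V_k},\qquad u_0=1 .
\]
Sums over $k$ start at $1$ unless stated otherwise. The weights $\nu$ define the least noisy mixture of clients, which we call the \emph{reference}.

\subsection{Layered Gradient Release}
For $C\in[0,\infty]$, define the truncated gradients
\[
g_k(w,C)=\frac1{n_k}\sum_{d\in\mathcal M_k}\nabla\mathcal L(w,d)\,\mathbf 1\{\|\nabla\mathcal L(w,d)\|\le C\},\qquad g_0=\sum_k\nu_kg_k .
\]
Fix a search range $0<C_-\le C_+$. Let $J=1+\lceil\log_2(C_+/C_-)\rceil$ and $\mathcal C=\{0,2C_-,4C_-,\dots,2^JC_-\}$. In round $t=1,\dots,T$ the server broadcasts $w_t$. For every two consecutive points $C'<C$ of $\mathcal C$, client $k$ returns
\[
g_k(w_t,C)-g_k(w_t,C')+\mathcal N(0,TC^2V_kI),
\]
with independent noise. Let $\tilde g_{k,t}(C)$ be the sum of these layers up to $C$, and let $\tilde g_{0,t}=\sum_k\nu_k\tilde g_{k,t}$.

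\begin{proposition}
For any server strategy, the transcript is $\rho_k$-zCDP for every client $k$.
\end{proposition}
\begin{proof}
Divide each layer by its upper threshold $C$. A record contributes to at most one layer, with norm at most $1/n_k$. The message therefore has sensitivity $2/n_k$ and noise variance $TV_k$, so each round costs $\rho_k/T$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}
\subsection{Notations}
The \emph{profile} of the data consists of the dissimilarities and the tail function
\[
\zeta_k=\sup_{w\in\W,\,C\in[0,\infty]}\|g_k(w,C)-g_0(w,C)\|,\qquad
\chi(C)=\max_k\sup_{w\in\W}\frac1{n_k}\sum_{d\in\mathcal M_k}\big(\|\nabla\mathcal L(w,d)\|-C\big)_+ .
\]
We take $\chi(0)$ to be finite, since the bounds are otherwise void. Then $\chi$ is convex, nonincreasing and $1$-Lipschitz, and $\zeta_k\le2\chi(0)$. For a probability vector $p$ and thresholds $\mathbf C=(C_1,\dots,C_N)$, put
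\begin{equation}
\Psi_H(p,\mathbf C)=\underbrace{\sum_k(u_k-p_k)_+\,\zeta_k}_{\text{selection}}+\underbrace{\sum_kp_k\,\chi(C_k)}_{\text{clipping}}+\underbrace{\Big(H\sum_kp_k^2C_k^2V_k\Big)^{1/2}}_{\text{privacy}} .
\end{equation}
Our benchmark is $\Phi=\inf\Psi_D(p,\mathbf C)$, taken over all $p$ and all $\mathbf C\ge0$. With $\bar C=\sum_kp_kC_k$, the Jensen and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:jensen}
\chi(\bar C)\le\sum_kp_k\chi(C_k),\qquad \bar C^2V_0\le\sum_kp_k^2C_k^2V_k .
\end{equation}
Hence $\Phi\ge\Phi_0:=\min_{C\ge0}\{\chi(C)+C\sqrt{DV_0}\}$, which is the benchmark for identical clients.

\subsection{Assumptions}
Each upper bound uses only one of the following assumptions. The server is never given the profile.
\begin{assumption}\label{as:sc}
$\W$ is convex and compact with diameter $R>0$, and $F$ is $\mu$-strongly convex on $\W$.
\end{assumption}
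\begin{assumption}\label{as:nc}
$\W=\mathbb R^D$, $\nabla F$ is $L$-Lipschitz, and $F^*>-\infty$.
\end{assumption}
A bounded domain is implicit in \cite[Theorem 1]{xzh}, which assumes both strong convexity and bounded gradients.

\subsection{Main Result}
\subsubsection{Strongly convex objective functions}
Section~\ref{sec:strategy} defines three versions of our strategy, each with an explicit parameter $h$.
\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:sc} hold, let $\beta\in(0,1)$, and let $T\ge\max\{h,N/V_0\}$. On every dataset, with probability at least $1-\beta$,
\begin{equation}\label{eq:main}
F(\hat w)-F^*\lesssim\frac1\mu\,\min_{p,\ \mathbf C\in[C_-,C_+]^N}\Psi_{D+h}^2(p,\mathbf C).
\end{equation}
The three versions have the following parameters.
\begin{enumerate}
\item[(a)] $h=O(N\log(2J)+\log(T/\beta))$.
\item[(b)] For $N\ge D$, $h=O(\sqrt{ND}\,\log(2NJT/\beta))$.
\item[(c)] $h=O(\log(2NJT/\beta))$, and the server stores at most $(N+1)J$ current models. Here \eqref{eq:main} holds with $C_1=\dots=C_N$ and with each $\zeta_k$ replaced by $\zeta_{\max}=\max_j\zeta_j$.
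\end{enumerate}
Versions (a) and (c) allow every $T\ge1$ if the vanishing error $h(\bar C+\mu R)^2/T$ is added inside the minimum.
\end{theorem}
The proof is in Appendix~\ref{app:main}. The search range enters $h$ only through $\log J$, so it can be very wide.

\subsubsection{Non-convex objective functions}
\begin{theorem}\label{thm:nc}
Let Assumption~\ref{as:nc} hold, and take $h$ and the minimum as in version (a) or (c). For every $T\ge1$ there is a server strategy such that, on every dataset, with probability at least $1-\beta$,
\[
\frac1T\sum_{t=1}^T\|\nabla F(w_t)\|^2\lesssim\frac{L(F(w_1)-F^*)}{T}+\min_{p,\mathbf C}\Psi^2_{T(D+h)}(p,\mathbf C).
\]
\end{theorem}
This adaptive counterpart of \cite[Theorem 2]{xzh} is proved in Appendix~\ref{app:nc}. We do not claim that it is optimal. Faster rates are known when every individual loss is smooth \cite{arora}.

\subsection{Lower Bounds}
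Assume $\rho_k\le1$. Call a protocol \emph{private} if, for each $k$, it is either $\rho_k$-zCDP or $(\sqrt{\rho_k},\rho_k/(D+N))$-DP. Call $(\chi,\zeta)$ \emph{admissible} if $\chi\ge0$ is convex, nonincreasing and $1$-Lipschitz, and for some $B>0$ and all $k$ and $C$,
\begin{equation}\label{eq:adm}
\chi(B)=0,\qquad \chi(C)\ge\frac{B-C}{n_k},\qquad \max\Big\{\frac B{n_k},\Phi_0\Big\}\le\zeta_k\le2\chi(0).
\end{equation}
The conditions involving $n_k$ leave room for a single record with gradient norm $B$. The condition $\zeta_k\ge\Phi_0$ is mild, because raising all smaller $\zeta_k$ to $\Phi_0$ at most doubles $\Phi$. Both lower bounds use the loss $\mathcal L(w,d)=\frac\mu2\|w\|^2-\langle d,w\rangle$ on a suitable ball, and are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Known profile]\label{thm:lower}
There is a universal $c>0$ with the following property. For all $D$, $N$, $n_k$ and $\rho_k\le1$, every admissible $(\chi,\zeta)$ and every private protocol, some dataset with profile at most $(\chi,\zeta)$ has $F(\hat w)-F^*\ge c\,\Phi^2/\mu$ with probability at least $1/400$. Here $\Phi$ is computed from $(\chi,\zeta)$.
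\end{theorem}

\begin{theorem}[Unknown profile]\label{thm:price}
There are universal $c,c_0>0$ with the following property. Let $N\ge c_0D$, $\rho_k=1$, $n_2=\dots=n_N$ and $n_1=n/2$. For every private protocol, some dataset with gradient norms at most $2$ has
\[
F(\hat w)-F^*\ge\frac c\mu\sqrt{\frac ND}\;\min_p\Psi_D^2\big(p,(2,\dots,2)\big)
\]
with probability at least $1/400$. Here $\Psi_D$ is computed from the profile of that dataset.
\end{theorem}

\subsection{Insights and Corollaries}
\begin{corollary}\label{cor:opt}
In Theorem~\ref{thm:main}, suppose that $\chi(C_+)=0$ and $C_-\sqrt{D\max_kV_k}\le\Phi$. If $D\ge N\log(2J)+\log(T/\beta)$, version (a) has error $O(\Phi^2/\mu)$. For all $N$ and $D$, version (a) or (b) has error
\[
O\Big(\big(1+\sqrt{N/D}\big)\log(2NJT/\beta)\,\frac{\Phi^2}{\mu}\Big).
\]
\end{corollary}
\begin{proof}
Moving the thresholds into $[C_-,C_+]$ increases $\Psi_D$ by at most $\Phi$, and $\Psi_{D+h}^2\le(1+h/D)\Psi_D^2$. For the second bound use (a) if $N<D$ and (b) otherwise.
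\end{proof}
The first bound is optimal up to a constant by Theorem~\ref{thm:lower}. The second is optimal up to the logarithm by Theorem~\ref{thm:price}. For $(\epsilon_k,\delta)$-DP with $\epsilon_k\le1$ and $\delta\le\min_k\epsilon_k^2/(D+N)$, the same holds up to a further factor $O(\log(1/\delta))$.

\begin{remark}[Comparison with \cite{xzh}]
Version (c) already gives, for all $p$ and all $C\in[C_-,C_+]$ at once,
\[
F(\hat w)-F^*\lesssim\frac1\mu\Big[\zeta_{\max}^2\|p-u\|_1^2+\chi^2(C)+(D+h)C^2\sum_kp_k^2V_k\Big],\qquad \zeta_{\max}\le2C+2\chi(C).
\]
Theorem~1 of \cite{xzh} treats one preselected pair $(p,C)$. With their gradient bound $B_1$ and drift bound $B_2$, the square of its non-vanishing error is at least of order
\[
\frac{LB_1^2}{\mu^2}\Big[\big(\|p-u\|_1+\text{clipping gap}+B_2/C\big)^2+D\sum_kp_k^2V_k\Big].
\]
Their $V_k$ has the order of ours for full batches and $\delta_k\le\epsilon_k^2\le1$, $\delta_k\le1/2$. Besides removing the tuning, we remove the factor $L/\mu$ and the drift term, and we scale the selection gap by the actual dissimilarity. One difference favors \cite{xzh}: their clipping gap averages over clients along the trajectory, whereas $\chi$ takes a supremum.

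For example, let clients with $DV_k\ge N$ hold half of the data. Their bracket is then at least $1/16$ for every $p$. If gradient norms are at most $B$, our bound at $p=\nu$ and $C=B$ is $O((\zeta_{\max}^2+(D+h)B^2V_0)/\mu)$, which can be arbitrarily smaller.
\end{remark}

\section{Privacy-Aware Client Selection Strategy}\label{sec:strategy}
\subsection{Candidate Configurations}
A \emph{configuration} is a vector $a=(a_0,\dots,a_N)\in\mathcal C^{N+1}$. It defines the gradient estimate
\[
Y_t(a)=\tilde g_{0,t}(a_0)+\sum_ku_k\big[\tilde g_{k,t}(a_k)-\tilde g_{0,t}(a_k)\big].
\]
Setting $a_k=0$ drops client $k$ and passes its weight to the reference. A positive $a_k$ keeps the client with threshold $a_k$. The \emph{join} $a\vee b$ is the entrywise maximum. Both
\[
v(a)=\Big(\sum_{k=0}^Nu_k^2a_k^2V_k\Big)^{1/2}\qquad\text{and}\qquad |a|=a_0+2\sum_ku_ka_k
\]
are subadditive under joins. Each version uses a finite set $\A$ of candidates, and assigns each candidate a \emph{radius} $\sigma(a)$.

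In version (a), $\A$ contains all configurations. In version (c), order the clients by increasing $u_kV_k$. Then $\A$ contains the configurations with $a_0=\dots=a_i\in\mathcal C\setminus\{0\}$ and all later entries zero, for $0\le i\le N$. In both versions,
\[
h=\log(10T|\A|^3/\beta),\qquad \sigma(a)=3\sqrt{D+h}\,v(a)+\sqrt{h/T}\,(|a|+\mu R).
\]

For version (b), let $m=\lceil\sqrt{ND}\rceil$ and $J'=(N+1)J+1$. The \emph{floor} of height $\tau\ge0$ is the configuration whose $k$th entry is the largest $C\in\mathcal C$ with $u_k^2C^2V_k\le\tau$. The floors form a chain with at most $J'$ elements. A candidate is a pair consisting of a floor $a^\circ$ and a configuration $a^\bullet$ with at most $m$ nonzero entries. It acts as the configuration $a=a^\circ\vee a^\bullet$. Thus $|\A|\le(J')^{m+1}$. We set $h^\circ=D\log(10TJ'/\beta)$, $h=6m\log(10TJ'/\beta)$ and
\[
\sigma(a)=3\sqrt{D+h^\circ}\,v(a^\circ)+3\sqrt{D+h}\,v(a^\bullet)+\sqrt{h/T}\,(|a|+\mu R).
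\]

\subsection{Choosing the Noise Level}
The server starts with the least noisy candidates and admits noisier ones only when all current ones have been refuted. The \emph{levels} are the numbers $2^j\min_{a\in\A}\sigma(a)$ for integers $j\ge0$. Let $\A_r=\{a\in\A:\sigma(a)\le r\}$, $\lambda_t=2t/(T(T+1))$ and $\kappa=2000$.

In round $t$ the server has a level $r_t$ and a finitely supported distribution $\pi_t$ of pairs $(a,z)\in\A_{r_t}\times\W$. It broadcasts $w_t=\E_{\pi_t}z$, and its final output is $\hat w=\sum_t\lambda_tw_t$. For a configuration $b$ and a point $x\in\W$, define
\begin{align*}
\ell_t(b,x)&=\E_{(a,z)\sim\pi_t}\langle Y_t(a\vee b),z-x\rangle, & S_t(b,x)&=\sum_{i\le t}\lambda_i\ell_i(b,x),\\
q_t(x)&=\E_{(a,z)\sim\pi_t}\|z-x\|^2, & Q_t(x)&=\sum_{i\le t}\lambda_iq_i(x).
\end{align*}
Let $e_t=q_t(w_t)$, so that $q_t(x)=\|w_t-x\|^2+e_t$. Let $\Xi_t(s,x)=s\sqrt{Q_t(x)}+s^2/\mu$. A candidate $b\in\A_r$ is \emph{$r$-credible up to time $t$} if
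\begin{equation}\label{eq:test}
|S_i(b\vee b',x)-S_i(b,x)|\le\kappa\,\Xi_i(r+\sigma(b'),x)\qquad\text{for all }i\le t,\ b'\in\A,\ x\in\W .
\end{equation}
The level $r_t$ is the least level $r$ at which some candidate is $r$-credible up to time $t-1$. The first such candidate in a fixed order is the \emph{witness} of round $t$. The sequence $r_t$ is nondecreasing. A \emph{phase} is a maximal interval of rounds on which it is constant.

\subsection{Learning Within a Phase}
In a phase of level $r$, let $\eta=\mu h/(\kappa r^2)$ and
\[
\phi_t(b,x)=\ell_t(b,x)-\frac\mu4\|w_t-x\|^2+\frac\mu8e_t .
\]

\emph{Versions (a) and (c).} Each $b\in\A_r$ keeps a model $z_t(b)$, updated by
\[
z_{t+1}(b)=\operatorname{Proj}_\W\Big(z_t(b)+\frac{4}{\mu(t+1)}\nabla_x\phi_t(b,z_t(b))\Big).
\]
All models start at a common point of $\W$. When a new phase begins, all are reset to the updated model of the preceding round's witness. Let $P_t(b)$ be the sum of $\lambda_i\phi_i(b,z_i(b))$ over the rounds $i<t$ of the current phase. The distribution $\pi_t$ gives the pair $(b,z_t(b))$ a mass proportional to $e^{\eta P_t(b)}$. Write $W_t=\sum_{b\in\A_r}e^{\eta P_t(b)}$.

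\emph{Version (b).} Fix an $(R/T)$-net $\W'\subseteq\W$ with at most $(3T)^D$ points, and let $\gamma=h^\circ/h\le1/2$. Let $P_t(b,x)$ be the sum of $\lambda_i\phi_i(b,x)$ over the rounds $i<t$ of the current phase, and put
\[
W_t=\sum_{\text{floors }f,\ x\in\W'}\Big(\sum_{b\in\A_r:\,b^\circ=f}e^{\eta P_t(b,x)}\Big)^{\gamma}.
\]
The distribution $\pi_t$ of $(b,x)$ first picks $(f,x)$ in proportion to its term in $W_t$, and then picks $b$ in proportion to its term in the inner sum. The exponent $\gamma$ keeps the large noise of a floor from being multiplied by $\log|\A|$.

\section{Conclusions}\label{sec:concl}
Client selection and clipping can be learned during a single private training run. For strongly convex objectives this costs a constant factor when the model dimension is somewhat larger than the number of clients, and a factor $\tilde\Theta(\sqrt{N/D})$ in the worst case when clients are more numerous.

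These results concern accuracy, and we report no experiments. Every client sends $J$ vectors in every round and takes no local steps, so selection happens at aggregation. The server's computation is exponential in versions (a) and (b), and the constants are not optimized. Efficient per-client adaptation and partial participation remain open.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We state three lemmas, derive the theorem from them, and then prove the lemmas.

\subsection{Key Lemmas}
Let $G(w,a)=g_0(w,a_0)+\sum_ku_k[g_k(w,a_k)-g_0(w,a_k)]$ and $Z_t(a)=Y_t(a)-G(w_t,a)$. Let $S^Z_t$ be defined like $S_t$, with $Z_t$ in place of $Y_t$. Put
\[
\bias(a)=2\chi(a_0/2)+\sum_ku_k\min\{2\zeta_k,4\chi(a_k/2)\}.
\]
Let the phases $j=1,\dots,I$ have levels $\bar r_j$ and last rounds $t_j$, with $t_0=0$. Let $b_j$ be the witness of round $t_j$.

\begin{lemma}\label{lem:basic}
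For all configurations $a,b$, we have $\|G(w,a\vee b)-\nabla F(w)\|\le\bias(a)$ and $\|G(w,a)\|\le|a|\le3v(a)/\sqrt{V_0}$. Given the past, the vectors $Z_t(a)$ are centered and jointly Gaussian, and $Z_t(a\vee b)-Z_t(b)$ has covariance at most $9Tv^2(a)$ times the identity.
\end{lemma}

\begin{lemma}\label{lem:events}
Fix $a^*\in\A$ and a level $r^*\ge\sigma(a^*)$. With probability at least $1-\beta$, the following hold for all rounds $t$, all $a,b,b'\in\A$ and all $x\in\W$:
\begin{align}
\|Y_t(a\vee b\vee b')\|&\le5\sqrt T\,(\sigma(a)+\sigma(b)+\sigma(b')),\label{E1}\\
|S_t^Z(a^*\vee b',x)|&\le82\,\Xi_t(2r^*+\sigma(b'),x)\quad\text{if }r_t\le r^*,\label{E2}\\
\sum_{j=1}^I\sum_{t_{j-1}<i\le t_j}\lambda_i\phi_i(b_j,x)&\le O\Big(\sum_{j=1}^I\bar r_j^2/\mu\Big).\label{E3}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:approx}
For every $(p,\mathbf C)$ allowed in Theorem~\ref{thm:main}, some $a\in\A$ has $\bias(a)+\sigma(a)\lesssim\Psi_{D+h}(p,\mathbf C)$. In versions (a) and (c), this holds for every $T$ after adding $\sqrt{h/T}(\bar C+\mu R)$ on the right.
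\end{lemma}

\subsection{Complete Proof of Theorem~\ref{thm:main}}
Let $a^*$ minimize $\bias+\sigma$ over $\A$. Let $r^*$ be the least level with $r^*\ge\bias(a^*)+\sigma(a^*)$, so that $r^*$ is at most twice this minimum. By Lemma~\ref{lem:approx}, it suffices to prove $F(\hat w)-F^*\lesssim(r^*)^2/\mu$ on the event of Lemma~\ref{lem:events}.

\emph{Step 1: the level never exceeds $r^*$.} Clearly $r_1\le r^*$. Suppose $r_t\le r^*$. By Lemma~\ref{lem:basic}, every estimate in $S_t(a^*\vee b',x)$ has bias at most $r^*$. Also $\sum_{i\le t}\lambda_i\E_{\pi_i}\|z-x\|\le\sqrt{Q_t(x)}$. Together with \eqref{E2}, this gives
\begin{equation}\label{eq:truth}
\Big|S_t(a^*\vee b',x)-\sum_{i\le t}\lambda_i\langle\nabla F(w_i),w_i-x\rangle\Big|\le83\,\Xi_t(2r^*+\sigma(b'),x),
\end{equation}
and likewise at all earlier times. Apply \eqref{eq:truth} once with a general $b'$ and once with $b'=a^*$. Since $\Xi_t(cs,x)\le c^2\Xi_t(s,x)$ for $c\ge1$ and $83(4+9)\le\kappa$, the candidate $a^*$ is $r^*$-credible up to time $t$. By induction, $r_t\le r^*$ for all $t$, and $a^*$ is $r^*$-credible up to time $T$.

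\emph{Step 2: passing between witnesses.} Take $x=w^*$, the minimizer of $F$, and omit it from the notation. Put $b_{I+1}=a^*$ and $\bar r_{I+1}=r^*$. For $j\le I$, the candidate $b_{j+1}$ is $\bar r_{j+1}$-credible up to time $t_j$, and $b_j$ is $\bar r_j$-credible up to time $t_j-1$. Hence
\begin{align*}
S_{t_j}(b_{j+1})&\le S_{t_j}(b_j\vee b_{j+1})+\kappa\,\Xi_T(2\bar r_{j+1}),\\
S_{t_j-1}(b_j\vee b_{j+1})&\le S_{t_j-1}(b_j)+\kappa\,\Xi_T(2\bar r_{j+1}).
\end{align*}
For the remaining round $t=t_j$ and for $b\in\{b_j,b_j\vee b_{j+1}\}$, the bounds \eqref{E1} and $\lambda_t\le2/T$ give
\[
\lambda_t|\ell_t(b)|\le15\sqrt T\,\bar r_{j+1}\lambda_t\sqrt{q_t}\le22\,\bar r_{j+1}\sqrt{Q_T}.
\]
Therefore $S_{t_j}(b_{j+1})\le S_{t_j}(b_j)+O(\Xi_T(\bar r_{j+1}))$. The levels at least double between phases, so $\sum_{j\le I+1}\bar r_j\le3r^*$. Summing over $j$ and then using \eqref{E3},
\begin{align*}
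S_T(a^*)&\le\sum_{j=1}^I\big[S_{t_j}(b_j)-S_{t_{j-1}}(b_j)\big]+O(\Xi_T(r^*))\\
&\le\sum_t\lambda_t\Big(\frac\mu4\|w_t-w^*\|^2-\frac\mu8e_t\Big)+O(\Xi_T(r^*)).
\end{align*}

\emph{Step 3: conclusion.} Strong convexity and \eqref{eq:truth} with $b'=a^*$ yield
\begin{align*}
F(\hat w)-F^*&\le\sum_t\lambda_t\Big(\langle\nabla F(w_t),w_t-w^*\rangle-\frac\mu2\|w_t-w^*\|^2\Big)\\
&\le-\frac\mu8Q_T+O\Big(r^*\sqrt{Q_T}+\frac{(r^*)^2}\mu\Big).
\end{align*}
Maximizing over $Q_T\ge0$ gives $O((r^*)^2/\mu)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:basic}}
With all thresholds infinite, $G$ equals $\nabla F$. Since $y\le2(y-C/2)$ for $y>C$, we have $\|g_k(w,\infty)-g_k(w,C)\|\le2\chi(C/2)$ for $0\le k\le N$. Truncation thus changes the $k$th bracket in $G$ by at most $4\chi(a_k/2)$, and also by at most $2\zeta_k$. The first claim follows because $\bias$ is nonincreasing in every entry.

The bound $\|G(w,a)\|\le|a|$ follows from $\|g_k(w,C)\|\le C$. Let $v_1^2=\sum_{k\ge1}u_k^2a_k^2V_k$. By Cauchy--Schwarz, $\sqrt{V_0}\sum_ku_ka_k\le v_1$. Hence $\sqrt{V_0}\,|a|\le a_0\sqrt{V_0}+2v_1\le\sqrt5\,v(a)$.

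The noise is independent across coordinates. In each coordinate, any sum of layers of $\tilde g_{k,t}$ up to $C$ has variance at most $\frac43TC^2V_k$. This includes $k=0$, as $\sum_k\nu_k^2V_k=V_0$. Entry $k$ contributes to $Z_t(a\vee b)-Z_t(b)$ only layers up to $a_k$. By independence of the clients and Minkowski's inequality, the standard deviation in each coordinate is at most
\[
\sqrt{4T/3}\,\Big(a_0\sqrt{V_0}+v_1+\sqrt{V_0}\sum_ku_ka_k\Big)\le3\sqrt T\,v(a).\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:events}}
We use three standard tools.
\begin{enumerate}
\item[(i)] A centered Gaussian vector in $\mathbb R^D$ with covariance at most $Ts^2/(D+h')$ times the identity has norm at most $2\sqrt Ts$, except with probability $e^{-h'}$. This follows from Gaussian concentration and $\sqrt D+\sqrt{2h'}\le2\sqrt{D+h'}$.
\item[(ii)] By Ville's inequality, a nonnegative supermartingale ever exceeds $e^{h'}$ times its initial value with probability at most $e^{-h'}$.
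\item[(iii)] Let $\psi_t$ be $\omega$-strongly concave on $\W$, and let $y_{t+1}=\operatorname{Proj}_\W(y_t+\frac2{\omega(t+1)}\nabla\psi_t(y_t))$. Then for all $t$ and $x\in\W$,
\[
\sum_{i\le t}\lambda_i\big(\psi_i(x)-\psi_i(y_i)\big)\le\frac2{\omega T^2}\sum_{i\le t}\|\nabla\psi_i(y_i)\|^2 .
\]
Indeed, with $\Lambda_i=\lambda_1+\dots+\lambda_i$, the step size is $\lambda_i/(\omega\Lambda_i)$. So the $i$th term on the left is at most $\frac\omega2(\Lambda_{i-1}\|y_i-x\|^2-\Lambda_i\|y_{i+1}-x\|^2)+\frac{\lambda_i^2}{2\omega\Lambda_i}\|\nabla\psi_i(y_i)\|^2$, and $\lambda_i^2/\Lambda_i\le4/T^2$.
\end{enumerate}

Let $c$ be a join of at most three candidates whose radii sum to at most $s$. In version (b), let $c^\circ$ be the largest of their floors. In the other versions let $c^\circ=0$, and ignore all statements about $h^\circ$. Split $Z_t(c)$ into $Z_t^\circ=Z_t(c^\circ)$ and $Z_t^\bullet=Z_t(c)-Z_t(c^\circ)$. By Lemma~\ref{lem:basic} and the definition of $\sigma$,
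\begin{equation}\label{eq:scales}
\|\operatorname{Cov}Z_t^\circ\|_{\rm op}\le\frac{Ts^2}{D+h^\circ},\qquad
\|\operatorname{Cov}Z_t^\bullet\|_{\rm op}\le\frac{Ts^2}{D+h},\qquad
\max\{\|G(w,c)\|,\mu R\}^2\le\frac{Ts^2}h .
\end{equation}
An event about $Z^\circ$ depends on the candidates only through a floor and through $s$, and it becomes weaker as $s$ grows. In union bounds it is therefore enough to take each floor with its smallest $s$.

\emph{Proof of \eqref{E1}.} Apply (i) to both parts and use \eqref{eq:scales}. The failure probability is at most $T|\A|^3e^{-h}+TJ'e^{-h^\circ}$.

\emph{Proof of \eqref{E2}.} Fix $b'$ and let $s=2r^*+\sigma(b')$. Let $Z_t'(a)$ be one of the two parts of $Z_t(a\vee a^*\vee b')$, multiplied by the predictable indicator of $r_t\le r^*$. Let $h'\in\{h^\circ,h\}$ be the matching parameter. Fix a sign and $\omega\in\{2^{-i}\mu:0\le i<T\}$, and put
\[
\psi_t(x)=\pm\E_{(a,z)\sim\pi_t}\langle Z_t'(a),z-x\rangle-\frac\omega2q_t(x).
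\]
By (i), $\|\E_{\pi_t}Z'_t(a)\|\le2\sqrt Ts$ for all $t$, except with probability $Te^{-h'}$. On this event $\|\nabla\psi_t\|\le3\sqrt Ts$ on $\W$.

Let $y_t$ be the sequence in (iii), started at a fixed point of $\W$. It is predictable. Given the past, $\psi_t(y_t)$ is Gaussian with mean $-\omega q_t(y_t)/2$ and variance at most $Ts^2q_t(y_t)/h'$. Since $\lambda_t\le2/T$, the process $\exp\big(\frac{\omega h'}{2s^2}\sum_{i\le t}\lambda_i\psi_i(y_i)\big)$ is a supermartingale. By (ii) and (iii), except with further probability $e^{-h'}$, all $t$ and $x$ satisfy
\[
\pm\sum_{i\le t}\lambda_i\E_{\pi_i}\langle Z_i'(a),z-x\rangle\le\frac\omega2Q_t(x)+\frac{2s^2}\omega+\frac{18s^2}\omega .
\]
Take a union bound over the $2T$ choices of sign and $\omega$. For given $t$ and $x$, use the largest available $\omega\le s/\sqrt{Q_t(x)}$. One exists because $s/\sqrt{Q_t(x)}\ge s/R\ge\mu/\sqrt T$. The right side is then at most $41\,\Xi_t(s,x)$. Adding the two parts gives \eqref{E2}, with failure probability at most $3T|\A|e^{-h}+3TJ'e^{-h^\circ}$.

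\emph{Proof of \eqref{E3}.} Consider a round $t$ of level $r$, condition on the past, and let $\alpha=\eta\lambda_t$. The definition of $\eta$ and \eqref{eq:scales} give
\begin{equation}\label{eq:alpha}
\alpha\cdot\frac{4Tr^2}h\le\frac{8\mu}\kappa,\qquad \alpha\mu R^2\le\frac2\kappa .
\end{equation}
For $b\in\A_r$, write $\ell_t(b,x)=X+X^\circ+X^\bullet$ for the contributions of $G$, $Z^\circ$ and $Z^\bullet$. With $q=q_t(x)\le R^2$, both $X^2$ and $\operatorname{Var}X^\bullet$ are at most $4Tr^2q/h$, and $\operatorname{Var}X^\circ\le4Tr^2q/h^\circ$. Define
\[
\Theta(b,x)=\alpha X+\alpha\mu\Big(-\frac14\|w_t-x\|^2+\frac18e_t+\frac{12}\kappa q\Big).
\]
The bracket has absolute value at most $q/4$, so \eqref{eq:alpha} gives $\Theta^2\le17\alpha\mu q/\kappa\le1$. Now draw $(b,x)$ from $\pi_t$. Then $\E_{\pi_t}X=0$, because $\langle G(w_t,a\vee b),z-x\rangle$ changes sign when $(a,z)$ and $(b,x)$ are exchanged. Also $\E_{\pi_t}\|w_t-x\|^2=e_t$ and $\E_{\pi_t}q=2e_t$. Using $e^\Theta\le1+\Theta+\Theta^2$,
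\begin{equation}\label{eq:onestep}
\E_{\pi_t}e^{\Theta}\le1+\alpha\mu e_t\Big(-\frac18+\frac{24+34}\kappa\Big)\le1 .
\end{equation}
By \eqref{eq:alpha}, the noise satisfies $\E e^{\alpha X^\bullet}\le e^{4\alpha\mu q/\kappa}$. On the event \eqref{E1}, we also have $\|\nabla_x\phi_t(b,x)\|\le11\sqrt Tr$.

In versions (a) and (c), round $t$ multiplies $W_t$ by $\E_{\pi_t}e^{\alpha\phi_t}$. This factor has mean at most $1$ by \eqref{eq:onestep}. At the start of a phase, $W_t\le|\A|\le e^h$. Apply (ii) for each of the $T$ possible starting rounds. Except with probability $Te^{-h}$, in every phase and for every $b\in\A_r$, the sum of $\lambda_t\phi_t(b,z_t(b))$ is at most $2h/\eta=2\kappa r^2/\mu$. By the reset rule, the models $z_t(b_j)$ of the successive phases form a single trajectory of (iii), with $\psi_t=\phi_t(b_j,\cdot)$ and $\omega=\mu/2$. Replacing these models by $x$ therefore costs $O(\bar r_I^2/\mu)$. This proves \eqref{E3}.

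In version (b), $X^\circ$ depends only on $(f,x)$, where $f=b^\circ$. Round $t$ multiplies $W_t$ by $\E_{(f,x)}[e^{\gamma\alpha X^\circ}U^\gamma]$, where $U=\E_{b\mid f,x}\,e^{\alpha(\phi_t-X^\circ)}$ and both averages are under $\pi_t$. Fix $(f,x)$ and take the expectation over the noise. Cauchy--Schwarz, Jensen's inequality with $2\gamma\le1$, and \eqref{eq:alpha} give
\[
\E\big[e^{\gamma\alpha X^\circ}U^\gamma\big]\le e^{\gamma^2\alpha^2\operatorname{Var}X^\circ}(\E U)^\gamma\le\big(e^{8\alpha\mu q/\kappa}\,\E U\big)^\gamma\le\big(\E_{b\mid f,x}\,e^{\Theta}\big)^\gamma .
\]
By Jensen's inequality and \eqref{eq:onestep}, $W_t$ is again a supermartingale within a phase. Its initial value is at most $J'(3T)^D|\A|^\gamma\le e^{2h^\circ}$. So, except with probability $Te^{-h^\circ}$, in every phase and for all $b\in\A_r$ and $x\in\W'$, the sum of $\lambda_t\phi_t(b,x)$ is at most $3h^\circ/(\gamma\eta)=3\kappa r^2/\mu$. Passing from the net to $\W$ costs at most $11\sqrt Tr\cdot R/T\le11r^2/\mu$. This proves \eqref{E3}.

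The total failure probability is at most $5T|\A|^3e^{-h}+5TJ'e^{-h^\circ}\le\beta$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:approx}}
Write $\Psi=\Psi_{D+h}(p,\mathbf C)$ and $\cS=\{k:p_k\ge u_k/2\}$. For $k\notin\cS$ we have $u_k\le2(u_k-p_k)_+$. For $C\in[C_-,C_+]$, let $[C]$ be the point of $\mathcal C$ in $[2C,4C)$.

For version (a), take $a_0=[\bar C]$, $a_k=[C_k]$ for $k\in\cS$, and $a_k=0$ otherwise. By \eqref{eq:jensen},
\begin{equation}\label{eq:three}
\bias(a)\le10\Psi,\qquad v^2(a)\le80\sum_kp_k^2C_k^2V_k,\qquad |a|\le20\bar C .
\end{equation}

For version (c), minimize $\sum_k\vartheta_ku_k^2V_k$ over $\vartheta\in[0,1]^N$ subject to $\sum_k\vartheta_ku_k=\sum_{k\in\cS}u_k$. By the ordering of the clients, some minimizer consists of ones, then at most one fractional entry, then zeros. Round that entry to the nearest integer, and let $i$ be the resulting number of ones. Then
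\[
\sum_{k>i}u_k\le2\sum_{k\notin\cS}u_k,\qquad \sum_{k\le i}u_k^2V_k\le2\sum_{k\in\cS}u_k^2V_k .
\]
So the candidate with $a_0=\dots=a_i=[C_1]$ satisfies \eqref{eq:three} up to constants, with $\zeta_{\max}$ in place of $\zeta_k$.

In both versions, $\bias(a)+\sigma(a)\lesssim\Psi+\sqrt{h/T}(\bar C+\mu R)$. Strong convexity and $\|\nabla F\|\le\chi(0)$ give $\mu R\le2\chi(0)\le2\bar C+2\chi(\bar C)$. By \eqref{eq:jensen}, the last term is therefore $O(\Psi)$ when $T\ge\max\{h,1/V_0\}$.

For version (b), start from the configuration $a$ of version (a), and let $\tau=v^2(a)/m$. Let $b^\circ$ be the floor of height $\tau$. Let $b^\bullet$ keep those entries of $a$ with $u_k^2a_k^2V_k>\tau$, of which there are at most $m$. Then $b=b^\circ\vee b^\bullet\ge a$, so $\bias(b)\le\bias(a)$. Moreover $v(b^\bullet)\le v(a)$, $|b|\le|a|+|b^\circ|$ and $v^2(b^\circ)\le2Nv^2(a)/m$. Since $ND\le m^2$, we get $(D+h^\circ)v^2(b^\circ)\le hv^2(a)$. Since $T\ge N/V_0$, Lemma~\ref{lem:basic} gives $|b^\circ|^2/T\le18v^2(a)$. Hence $\bias(b)+\sigma(b)\lesssim\Psi$. \hfill$\square$

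\section{Proof of Theorem~\ref{thm:nc}}\label{app:nc}
Let $\sigma'(a)=6\sqrt{T(D+h)}\,v(a)$ and
\[
\Gamma_t(a)=\max_{b\in\A}\big(\|Y_t(a\vee b)-Y_t(a)\|-\sigma'(b)\big)_+ .
\]
In round $t$ the server picks $\hat a\in\A$ minimizing $\Gamma_t+\sigma'$, and sets $w_{t+1}=w_t-Y_t(\hat a)/L$. By Lemma~\ref{lem:basic} and (i), with probability at least $1-\beta$ we have $\|Z_t(a\vee b)\|\le\sigma'(a\vee b)$ for all $t$ and all $a,b\in\A$. For any $a\in\A$ it follows that $\Gamma_t(a)\le2\bias(a)+2\sigma'(a)$. Passing through $Y_t(\hat a\vee a)$,
\[
\|Y_t(\hat a)-\nabla F(w_t)\|\le\Gamma_t(\hat a)+\sigma'(\hat a)+\bias(a)+2\sigma'(a)\le3\bias(a)+5\sigma'(a).
\]
By \eqref{eq:three}, the best $a$ makes this $O(\min\Psi_{T(D+h)})$. Smoothness gives
\[
\|\nabla F(w_t)\|^2\le2L\big(F(w_t)-F(w_{t+1})\big)+\|Y_t(\hat a)-\nabla F(w_t)\|^2,
\]
and averaging over $t$ finishes the proof. \hfill$\square$

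\section{Proofs of Theorems~\ref{thm:lower} and \ref{thm:price}}\label{app:lower}
\subsection{Key Lemma}
Fix $x_k\in[0,n_k]$ and $b_k>0$, and build a random dataset as follows. Draw $\theta\in[-\frac12,\frac12]^D$ with density $\prod_i2\cos^2(\pi\theta_i)$. Given $\theta$, all records are independent. Each of the first $m_k=\lceil x_k\rceil$ records of client $k$ is nonzero with probability $x_k/m_k$. A nonzero record equals $b_k\xi/\sqrt D$, where $\xi\in\{\pm1\}^D$ has independent coordinates and mean $\theta$. All other records are zero. Let $\Delta=\frac1n\sum_kx_kb_k$.

\begin{lemma}\label{lem:random}
Suppose that $\sum_k\rho_kx_k^2\le D$, that $\max_kb_k\le10^{-6}n\Delta$, and that $\W$ is a centered ball of radius at least $\Delta/\mu$. Then every private protocol has $F(\hat w)-F^*\ge\Delta^2/(1800\mu)$ with probability at least $3/800$.
\end{lemma}
\begin{proof}
Let $\delta_k=\rho_k/(D+N)$. Let $P$ and $P'$ be the laws of the transcript on two datasets that differ in one record of client $k$. Every bounded function $\varphi$ satisfies
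\begin{equation}\label{eq:priv}
\E_P\varphi-\E_{P'}\varphi\le\sqrt{7\rho_k\E_{P'}\varphi^2}+2\delta_k\|\varphi\|_\infty .
\end{equation}
Under zCDP this holds without the last term, since the chi-square divergence is at most $e^{2\rho_k}-1\le7\rho_k$. Under approximate DP, apply the definition to the level sets of $\varphi_+$ and $\varphi_-$, and use $e^{\sqrt{\rho_k}}-1\le2\sqrt{\rho_k}$.

Fix $\theta$. A zero record has score zero. A nonzero record has score $s=(\xi_i/(1+\xi_i\theta_i))_i$, which has mean zero, covariance at most $\frac43$ times the identity, and norm at most $2\sqrt D$. Let $U_k(\Pi)$ be the conditional mean of the total score of client $k$ given the transcript $\Pi$, and let $I_k=\E\|U_k\|^2$. The score of $\Pi$ is $\sum_kU_k$. Each message involves only one client's data and coins, so the datasets remain independent given $\Pi$. The cross terms $\E\langle U_j,U_k\rangle$ thus equal those of the total scores, which vanish. The Fisher information of $\Pi$ therefore has trace $\sum_kI_k$.

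Now $I_k$ is the sum, over the $m_k$ random records, of $\frac{x_k}{m_k}\E[\langle U_k(\Pi),s\rangle\mid\text{the record is nonzero}]$. Replace that record by a fresh unconditioned copy. The new transcript $\Pi'$ has the unconditioned law of $\Pi$ and is independent of $s$. Hence $\langle U_k(\Pi'),s\rangle$ has mean zero and second moment at most $\frac43I_k$. Also $|\langle U_k,s\rangle|\le4m_kD$. Applying \eqref{eq:priv} given all records, and then Jensen's inequality, we get
\[
I_k\le x_k\big(\sqrt{10\rho_kI_k}+8\delta_km_kD\big).
\]
Since $x_km_k\le2x_k^2+1$, this implies $I_k\le10\rho_kx_k^2+16\delta_kDx_km_k\le42\rho_kx_k^2+16D/N$. So $\sum_kI_k\le58D$.

The van Trees inequality \cite{vt} bounds $\E\|\hat\theta-\theta\|^2$ below by $D^2$ divided by the sum of the traces of the mean Fisher information and of the prior's information. It applies because the law of $\Pi$ is a finite mixture with positive weights that are polynomial in $\theta$. The prior's trace is $4\pi^2D$, so every estimator has $\E\|\hat\theta-\theta\|^2\ge D/100$. Let $\hat\theta$ be the projection of $\sqrt D\mu\hat w/\Delta$ onto the cube. As $\|\hat\theta-\theta\|^2\le D$, we have $\|\hat\theta-\theta\|^2\ge D/200$ with probability at least $1/200$. On that event $\|\mu\hat w-\Delta\theta/\sqrt D\|\ge\Delta/15$.

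Given $\theta$, the average record $\bar d$ has mean $\Delta\theta/\sqrt D$ and total variance at most $\sum_kx_kb_k^2/n^2\le10^{-6}\Delta^2$. It is within $\Delta/30$ of its mean except with probability $1/800$. When both events occur, $\bar d/\mu\in\W$ and
\[
F(\hat w)-F^*=\frac{\|\mu\hat w-\bar d\|^2}{2\mu}\ge\frac{\Delta^2}{1800\mu}.\qedhere
\]
\end{proof}

Below, $o(w,C)=\mu w\,\mathbf 1\{\|\mu w\|\le C\}$ denotes the truncated gradient of a zero record. The truncated gradient of a record $d$ differs from it by at most $\|d\|+\|\mu w\|$.

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Step 1: balancing bias and noise.} Let $A=\chi(0)/2$, $K=\Phi/2$ and $\omega=D/K$. Taking $p=u$ and $\mathbf C=0$ shows that $K\le A$. The Lipschitz property gives $\chi(A)\ge A$ and $A\le B$. For $0\le k\le N$, let $M_k\in[A,B]$ be the least $M\ge A$ with $\chi(M)\le\omega u_kV_kM^2$. Equality holds if $M_k>A$. Put
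\[
s_0=\chi(M_0),\qquad s_k=\min\{\zeta_k,\chi(M_k)\},\qquad \Sigma=\sum_{k=0}^Nu_ks_k .
\]
We claim that $\Sigma\ge K/8$. If $M_0=A$, then $s_0\ge K$. Otherwise let $\cS=\{k\ge1:M_k>A,\ s_k=\chi(M_k)\}$. For $k\in\cS\cup\{0\}$ we have $Du_k^2M_k^2V_k=Ku_ks_k$. For the other clients, either $s_k=\zeta_k$ or $s_k=\chi(A)\ge A\ge\zeta_k/4$. With $\bar u=\sum_{k\notin\cS}u_k$, define $(p,\mathbf C)$ by
\[
p_k=u_k\mathbf 1\{k\in\cS\}+\bar u\nu_k,\qquad p_kC_k=u_kM_k\mathbf 1\{k\in\cS\}+\bar u\nu_kM_0 .
\]
By convexity of $\chi$ and the triangle inequality, $K\le\Psi_D(p,\mathbf C)\le4\Sigma+\sqrt{2K\Sigma}$. The claim follows.

\emph{Step 2: choosing the signal.} We find $y_k\ge0$ and $M_k'\in[A,B]$ such that
\begin{equation}\label{eq:signal}
\sum_ku_ky_k=\frac K{16},\qquad y_k\le\min\{\zeta_k,\chi(M'_k)\},\qquad \sum_k\frac{y_k^2}{(M_k')^2V_k}\le\frac D{16},\qquad \sum_k\nu_ky_k\le2\Phi_0 .
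\end{equation}
First note that $\min\{s_0,K\}\le\Phi_0$. Indeed, $\chi(C)\ge s_0$ for $C\le M_0$, and $C^2DV_0\ge Ks_0$ for $C\ge M_0$.

If $s_0\ge K/16$, take $y_k=K/16$ and $M_k'=M_0$. Then \eqref{eq:signal} follows from $y_k\le\Phi_0\le\zeta_k$ and $y_k\le s_0\le\omega V_0M_0^2$.

If $s_0<K/16$, then $M_0>A$ and $\sum_{k\ge1}u_ks_k\ge K/16$. Take $M'_k=M_k$, and obtain $y_k$ by scaling the $s_k$ down by a common factor so that the first condition holds. The second condition is immediate, and the third follows from $y_k\le\omega u_kV_kM_k^2$. For the fourth, $M_k\ge M_0$ implies $y_k\le s_0$, while $M_k<M_0$ implies $\nu_ky_k\le\omega u_kV_0M_0^2=u_ks_0$. So $\sum_k\nu_ky_k\le2s_0\le2\Phi_0$.

\emph{Step 3: the random dataset respects the profile.} Let $\W$ be the centered ball of radius $K/(8\mu)$. Take $b_k=M_k'/8$ and $x_k=n_ky_k/(800M_k')$. Then $x_k\le n_k$ because $y_k\le2A$. By \eqref{eq:signal}, $\sum_k\rho_kx_k^2\le D$ and $\Delta=K/102400$. Client $k$ has at most $x_k+1$ nonzero records, each with gradient norm at most $M_k'/4$. Its tail at $C$ is therefore at most
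\[
\Big(\frac K8-C\Big)_++\frac{x_k}{n_k}\Big(\frac{M_k'}4-C\Big)_++\frac1{n_k}\Big(\frac B4-C\Big)_+ .
\]
Each term is at most $\chi(C)/4$, by the Lipschitz property, \eqref{eq:signal} and \eqref{eq:adm} respectively. Next,
\[
\|g_k-o\|\le\frac{(x_k+1)M_k'}{4n_k}\le\frac{y_k+B/n_k}4\le\frac{\zeta_k}2 .
\]
Counting nonzero records in the same way bounds $\sup_{w,C}\|g_0-o\|$ by a random variable with mean $\sum_k\nu_ky_k/3200\le\Phi_0/1600$. By Markov's inequality it is at most $\Phi_0/2\le\zeta_k/2$, except with probability $1/800$. Outside this event, the profile is at most $(\chi,\zeta)$.

\emph{Step 4: conclusion.} If $B/8\le10^{-6}n\Delta$, Lemma~\ref{lem:random} applies. With probability at least $1/400$, the profile is at most $(\chi,\zeta)$ and the error is at least $\Delta^2/(1800\mu)$. Averaging yields the required dataset.

Otherwise, compare the all-zero dataset with the dataset in which client $1$ has a single nonzero record, of norm $10^{-6}n\Delta<B/8$. Both satisfy the tail bound of Step 3. Also $\|g_1-o\|\le B/(4n_1)\le\zeta_1/4$, and
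\[
\|g_0-o\|\le\frac{\nu_1B}{4n_1}\le\frac B4\min\Big\{\frac1{n_1},\sqrt{V_0}\Big\}\le\frac{\Phi_0}4,
\]
where we used $\nu_1^2/n_1^2\le\nu_1^2V_1\le V_0$ and \eqref{eq:adm}. So both profiles are at most $(\chi,\zeta)$. The two minimizers lie in $\W$ at distance $10^{-6}\Delta/\mu$. By privacy, an event of probability below $1/400$ on one dataset has probability below $0.6$ on the other. Hence, on one of them, the output is at least half this distance from the minimizer with probability at least $1/400$. The error is then at least a constant times $\Delta^2/\mu$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:price}}
Let $\W$ be the centered ball of radius $1/\mu$. Take $b_k=1$, $x_1=0$ and $x_k=\sqrt{D/(N-1)}$ for $k\ge2$. Let $\bar x=\sum_kx_k=\sqrt{D(N-1)}$, so that $\Delta=\bar x/n$. For large $c_0$ we have $10^6\le\bar x\le N-1$, and Lemma~\ref{lem:random} applies. All gradient norms are at most $2$, so $\chi(2)=0$.

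Let $\cS$ be the set of clients with a nonzero record. By Chebyshev's inequality, $|\cS|\le2\bar x$ except with probability $1/\bar x\le1/800$. Assume this holds. Since $\nu_j\le(N-1)^{-2}$ for $j\ge2$, every $k\notin\cS$ has
\[
\zeta_k=\sup_{w,C}\|g_0-o\|\le\frac{2\bar x}{(N-1)^2}\cdot\frac2{n_2}\le\frac8n .
\]
Put $p_k=u_k$ for $k\in\cS$, and give all the remaining mass to client $1$. As $u_k^2V_k=2/n^2$ and $V_1=8/n^2$,
\[
\Psi_D\big(p,(2,\dots,2)\big)\le\frac8n+\frac{2\sqrt{D(4\bar x+8)}}n\lesssim\frac{\sqrt{D\bar x}}n .
\]
Thus $\Delta^2\gtrsim(\bar x/D)\Psi_D^2\gtrsim\sqrt{N/D}\,\Psi_D^2$. This and the conclusion of Lemma~\ref{lem:random} hold together with probability at least $1/400$. Averaging yields the required dataset. \hfill$\square$

\end{document}
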